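\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Adj}{Adj}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\begin{frontmatter}

\title{A Damped Newton Algorithm for the $L^2$ Optimal Transport Problem with Measurable Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Saumier, Agueh and Khouider proved that a damped Newton algorithm computes the optimal map between two positive periodic densities of classes $C^{2,\alpha}$ and $C^{3,\alpha}$, if the damping exceeds an unspecified function of their norms. We give a variant with explicit damping that converges for arbitrary bounded measurable densities, periodic or compactly supported. It clips the residual, convexifies each iterate and treats the target density in an outer loop. If the target density lies between two positive constants on the torus or on a bounded convex set, accuracy $\eps$ is reached after solving $O(\log^4(1/\eps))$ linear elliptic equations. For H\"older continuous densities, a smoothed Newton iteration then converges superlinearly in $C^2$, up to the boundary. On the torus the total number of linear equations is $O(\log^4K+\log\log(1/\eps))$, where $K$ bounds the H\"older norms. The original algorithm can require a positive power of $K$.
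\end{abstract}

\end{frontmatter}

\section{Introduction}

Monge's problem is to rearrange one distribution of mass into another at the least possible cost. For two probability densities $f$ and $g$ and the quadratic cost, one minimizes $\int|x-T(x)|^2f(x)\,dx$ among the maps $T$ that push $f$ forward to $g$. By Brenier's theorem \cite{B}, the minimizer is the gradient of a convex function $\Psi$, which is a weak solution of the Monge--Amp\`ere equation
\begin{equation}\label{MA}
g(\nabla\Psi)\det D^2\Psi=f .
\end{equation}
The existence of this map does not depend on any smoothness, and the densities met in applications, such as digital images, often jump or vanish.

Loeper and Rapetti \cite{LR} applied a damped Newton algorithm to \eqref{MA} on the torus with $g=1$. Saumier, Agueh and Khouider extended it to variable $g$. Their main result \cite[Theorem 3.1]{SAK} assumes that $f\in C^{2,\alpha}$ and $g\in C^{3,\alpha}$ are positive and periodic. It states that if each Newton correction is divided by a large enough $\tau$, then the iterates converge in $C^{4,\beta}$ for $\beta<\alpha$. The required $\tau$ is an unspecified function of the norms and lower bounds of the densities, and the rate obtained is $1-1/(2\tau)$ per step. The authors leave open the choice of $\tau$ and the treatment of other boundary conditions.

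Later global results for Newton's method concern mainly finite dimensional problems, in particular semi-discrete transport \cite{KMT} and finite difference schemes \cite{Aw}. For the continuous equation, convergence is known for a parabolic flow with smooth data \cite{AK}, for a Bellman iteration under hypotheses on its iterates \cite{LW}, and for a least-squares splitting near a regular solution \cite{PS}. Rates that need no regularity were recently obtained for a nonlinear dual ascent evolution \cite{DA}. We know of no earlier bound on the number of linearized equations needed to solve \eqref{MA} with measurable densities.

We prove the following results. Like the theorem of \cite{SAK}, they concern the algorithm before discretization.
\begin{enumerate}
\item A damped Newton algorithm with explicit parameters converges for all bounded measurable densities, periodic or compactly supported. If $g$ is bounded below on the torus or on a convex support, and $\kappa=\sup g/\inf g$, then $T$ is found to within $\eps$ after
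\[
C\kappa d^2\log^4\big(C_\Omega\,\kappa\|f\|_\infty/\eps\big)
\]
linear elliptic equations (Theorem \ref{main}). Here $d$ is the dimension, $C$ is an absolute constant and $C_\Omega$ depends only on the domain. No lower bound on $f$ is needed.
\item If $f$ and $g$ are positive and of class $C^s$ for some $s>0$, the computation can be finished by an iteration that converges in $C^2$ with any order less than $2-1/(1+s)$ (Theorem \ref{holder}). This holds on the torus and, for $s<1$, between convex domains of class $C^{1,s}$. On the torus the total number of steps is polylogarithmic in the $C^s$ norms.
\end{enumerate}
The algorithm of \cite{SAK} has to be modified to obtain such bounds. In its original form it can need a number of steps that is a positive power of these norms.

The main observation is that a Newton step followed by a convex envelope has a quadratic error in $L^1$, with an absolute constant. Its proof is the Alexandrov--Bakelman--Pucci argument in the form used by Cabr\'e for the isoperimetric inequality \cite{Cab}; see \cite{GLZ} for a related property of envelopes in the complex setting. Convexification appears in computations in \cite{FO,JL}. Omitting $\nabla g$ from the linearized operator was suggested, on experimental grounds, in \cite[Section 3.3]{SAK}. Our outer loop is an inexact mirror descent, and its analysis adapts the argument of \cite{BBT,LFN}; mirror descent is applied to other transport problems in \cite{Le,BDKR}. Smoothing the iterates to compensate for a loss of derivatives is the idea of Nash and Moser \cite{Mo}, used numerically by Jerome \cite{Je}.

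Section \ref{setting} fixes the notation. Section \ref{algo} treats measurable densities and Section \ref{sec_holder} treats H\"older densities. Section \ref{example} gives the lower bound for the original algorithm, and Section \ref{conc} discusses the limits of the results.

\section{Problem setting}\label{setting}

Let $d\ge1$ and let $\Gamma_h$ be the centered Gaussian density on $\R^d$ with covariance $h^2I$. We consider two cases.
\begin{itemize}
\item[(P)] \emph{The periodic case.} Here $Z=\Omega=\T^d=\R^d/\mathbb Z^d$, functions on $Z$ are viewed as periodic functions on $\R^d$, and distances are those of the torus. We put $\Psi_0=|x|^2/2$.
\item[(C)] \emph{The convex case.} Here $Z=\R^d$ and $\Omega$ is a bounded open convex set of volume one. We put $\Psi_0=h_\Omega*\Gamma_1$, where $h_\Omega(x)=\sup_{y\in\Omega}x\cdot y$.
\end{itemize}
In both cases $f$ and $g$ are bounded measurable probability densities on $Z$ that vanish outside $\Omega$. In case (C) this is only a normalization of two compactly supported densities, since the variables $x$ and $y$ can be translated and dilated separately. We write $m_f,m_g$ and $M_f,M_g$ for the essential infima and suprema over $\Omega$. We set $\kappa=M_g/m_g\in[1,\infty]$ and denote by $\ell$ the diameter of $\Omega$. Integrals are over $Z$ unless stated otherwise.

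A \emph{potential} is a convex function $\Phi$ on $\R^d$ such that $\Phi-\Psi_0$ is periodic in case (P), and bounded in case (C). It is \emph{regular} if it is smooth and its Hessian is positive definite everywhere. We write $\rho_\Phi=\det D^2\Phi$, where the Hessian is taken almost everywhere in the sense of Alexandrov.

\begin{thm}[\cite{B,CE}]
There is a potential $\Psi$ such that $T=\nabla\Psi$ pushes $f$ forward to $g$. The map $T$ is the optimal map, and it is unique $f$-almost everywhere.
\end{thm}

We shall use the following standard facts.

\begin{lem}\label{basic}
Let $\Phi$ be a potential.
\begin{itemize}
\item[(a)] The measure $E\mapsto|\partial\Phi(E)|$ has mass one on $Z$, and its absolutely continuous part has density $\rho_\Phi$. If $\Phi$ is regular, $\nabla\Phi$ is a diffeomorphism of $Z$ onto $\Omega$.
\item[(b)] $\Phi*\Gamma_h$ is a regular potential, and $\rho_{\Phi*\Gamma_h}\to\rho_\Phi$ almost everywhere as $h\to0$.
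\end{itemize}
\end{lem}

\begin{proof}
The function $\Phi(x)-x\cdot y$ is coercive for every $y\in\R^d$ in case (P), and for every $y\in\Omega$ in case (C). In case (P), $\partial\Phi$ is therefore onto, and it commutes with integer translations. In case (C), $\Omega\subset\partial\Phi(\R^d)\subset\overline\Omega$. Almost every $y$ is a subgradient at no more than one point, so the mass is one. The density is identified in \cite[Section 4]{Mc}. The gradient of a regular potential is an injective local diffeomorphism, which completes (a).

Convolution preserves the class of potentials. For each unit vector $e$, the measure $\partial_{ee}\Phi\ge0$ is nonzero, because $\Phi(te)+\Phi(-te)\to\infty$. Hence $\Phi*\Gamma_h$ is regular. The matrix measure $D^2\Phi$ has uniformly bounded mass on unit balls. Its Gaussian averages thus converge almost everywhere to the density of its absolutely continuous part, which is the Alexandrov Hessian.
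\end{proof}

In particular $\Psi_0$ is regular, and $m_0:=\inf_\Omega\rho_{\Psi_0}$ belongs to $(0,1]$. In case (P), $m_0=1$.

\section{The Damped Newton algorithm}\label{algo}

\subsection{Derivation of the algorithm}

Since $g$ has no derivative, we linearize only the determinant. Let $\Adj A$ denote the adjugate of a matrix $A$. The columns of $\Adj D^2\Phi$ are divergence free, so the derivative of $\Phi\mapsto\rho_\Phi$ in the direction $\theta$ is
\[
\Tr\big(\Adj(D^2\Phi)D^2\theta\big)=\dv\big(\Adj(D^2\Phi)\nabla\theta\big).
\]
The algorithm is built in three stages. The first tries to multiply $\rho_\Phi$ by a prescribed factor $1+r$.

\medskip\noindent\textbf{Newton step.} The input is a regular potential $\Phi$, with $\rho=\rho_\Phi$, and a measurable function $r$ with $|r|\le1/2$ and $\int r\rho=0$. If $r=0$ almost everywhere, return $\Phi^+=\Phi$. Otherwise proceed as follows.
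\begin{enumerate}
\item In case (P) let $\tilde r=r$. In case (C) choose a ball $B$ so large that
\[
\tilde r=1_B\Big(r-\frac{\int_Br\rho}{\int_B\rho}\Big)
\quad\text{satisfies}\quad \int|r-\tilde r|\rho\le\frac18\int r^2\rho .
\]
\item Find a bounded solution $\theta$ on $Z$ of
\begin{equation}\label{lin}
\Tr\big(\Adj(D^2\Phi)D^2\theta\big)=\tilde r\rho .
\end{equation}
\item Let $P$ be the convex envelope of $\Phi+\theta$ on $\R^d$. Return $\Phi^+=P*\Gamma_h$, where $h$ is the first of $1,\frac12,\frac14,\dots$ for which
\begin{equation}\label{test}
\int\big((1+r)\rho-\rho_{\Phi^+}\big)_+\le\int r^2\rho .
\end{equation}
\end{enumerate}
Each Newton step solves at most one linear equation.

The second stage works towards $\rho_\Phi=F$, for a bounded probability density $F$ vanishing outside $\Omega$. An error that is small in $L^1$ can leave $\rho_\Phi$ far below $F$ on a small set, and there only short steps are safe. We therefore lift the density to a known floor and then let the step size grow geometrically.

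\medskip\noindent\textbf{Sweep.} The input is $F$, a regular potential $\Phi$ and a level $\xi\in(0,1]$. Put
\[
t=\frac{\xi}{16d},\qquad L=\Big\lceil\log\frac{\|F\|_\infty}{m_0t^d}\Big\rceil,\qquad
\eta=\frac1{64L},\qquad J=128L^2,
\]
\[
a_j=\tfrac12(1+\eta)^{j-J},\qquad \tau_j=\frac{1-a_j}{\eta a_j}\qquad(0\le j\le J).
\]
Let $\Phi_0=(1-t)\Phi+t\Psi_0$. For $j=0,\dots,J-1$, write $\rho_j=\rho_{\Phi_j}$ and obtain $\Phi_{j+1}$ from $\Phi_j$ by a Newton step with
\begin{equation}\label{rj}
r_j=\min\Big\{\frac{F-\rho_j}{\tau_j\rho_j},\ \eta\Big\}+c_j ,
\end{equation}
where the constant $c_j$ is fixed by $\int r_j\rho_j=0$. Return $\Phi_J$.

\medskip
If the minimum in \eqref{rj} is always attained by its first argument, then $r_j\rho_j=(F-\rho_j)/\tau_j$, which is the right-hand side used in \cite{LR,SAK}. For $0<\delta<1$, let $\mathcal S(F,\delta)$ be the result of starting from $\Psi_0$ and performing sweeps at the levels $\xi=1,\frac34,(\frac34)^2,\dots$ as long as $\xi>\delta$. The last stage brings in $g$.

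\medskip\noindent\textbf{Damped Newton algorithm.} Fix $\omega\in[\frac12,1)$ and start from $\Psi_0$ and $F_0=1_\Omega$. For $k\ge0$ compute
\begin{equation}\label{alg}
\left\{\begin{aligned}
&T_k=\nabla\Psi_k,\qquad \mu_k=\min\{\rho_{\Psi_k},F_k\},\\
&F_{k+1}=\mu_k+\frac{f-g(T_k)\mu_k}{M_g}+c_k'1_\Omega,\\
&\Psi_{k+1}=\mathcal S(F_{k+1},\omega^{k+1}),
\end{aligned}\right.
\end{equation}
where the constant $c_k'$ is fixed by $\int F_{k+1}=1$.

\subsection{Proof of Convergence}

The proof rests on three estimates, none of which uses regularity theory for \eqref{MA}. The first shows that the test \eqref{test} can be met.

\begin{lem}\label{step}
The Newton step is well defined, and $\Phi^+$ is a regular potential.
\end{lem}

\begin{proof}
We may assume $\int r^2\rho>0$. The ball $B$ exists by dominated convergence. In both cases
\[
|\tilde r|\le1,\qquad\int\tilde r\rho=0,\qquad\int\tilde r^2\rho\le\int r^2\rho .
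\]
Let $U=\Adj D^2\Phi$, which is smooth and positive definite. We minimize
\[
\frac12\int U\nabla\theta\cdot\nabla\theta+\int\tilde r\rho\,\theta
\]
over the Hilbert space of functions $\theta\in H^1_{\rm loc}(Z)$, modulo constants, for which the first integral is finite. The second integral is a continuous linear form, by Poincar\'e's inequality on $\T^d$ or on $B$. So there is a unique minimizer. It solves \eqref{lin} and belongs to $W^{2,p}_{\rm loc}$ for all $p<\infty$. In case (C), truncating it at its minimum and maximum over $\overline B$ does not increase the functional. By uniqueness it equals this truncation. Thus $\theta$ is bounded in both cases.

Put $\phi=\Phi+\theta$. We have $\Phi+\inf\theta\le P\le\Phi+\sup\theta$, and the convex envelope commutes with translations and with the addition of affine functions. Hence $P$ is a potential.

Let $\mathcal C=\{P=\phi\}$. For almost every $y\in\partial P(\R^d)$, the function $\phi(x)-x\cdot y$ is coercive and $y$ is a subgradient of $P$ at exactly one point. That point is then the minimum point of $\phi(x)-x\cdot y$. So it lies in $\mathcal C$, and $\nabla\phi=y$ there. The area formula for maps in $W^{1,p}$ with $p>d$ \cite{MM} gives, for each Borel set $E$,
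\[
|\partial P(E)|\le|\nabla\phi(E\cap\mathcal C)|\le\int_{E\cap\mathcal C}|\det D^2\phi| .
\]
At almost every point of $\mathcal C$ we have $D^2\phi\ge0$. The eigenvalues of $(D^2\Phi)^{-1}D^2\phi$ are then nonnegative, and by \eqref{lin} their sum is $d+\tilde r$. The inequality of arithmetic and geometric means yields
\[
0\le\det D^2\phi\le\rho\,(1+\tilde r/d)^d\le\rho e^{\tilde r}\quad\text{a.e.\ on }\mathcal C .
\]
Thus the measure $|\partial P(\cdot)|$ is absolutely continuous. By Lemma \ref{basic}(a),
\[
\rho_P\le\rho e^{\tilde r}\qquad\text{and}\qquad\int\rho_P=1 .
\]
Since $0\le e^z-1-z\le\frac34z^2$ for $|z|\le1$, it follows that
\[
\int\big((1+\tilde r)\rho-\rho_P\big)_+\le\int(\rho e^{\tilde r}-\rho_P)
=\int(e^{\tilde r}-1-\tilde r)\rho\le\frac34\int r^2\rho .
\]
Replacing $\tilde r$ by $r$ on the left adds at most $\frac18\int r^2\rho$. Finally, $\int(\rho_P-\rho_{P*\Gamma_h})_+\to0$ by Lemma \ref{basic}(b) and dominated convergence. So \eqref{test} holds for all small $h$.
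\end{proof}

The second estimate says that a sweep removes a fixed fraction of the missing mass.

\begin{lem}\label{sweep}
If $\int(F-\rho_\Phi)_+\le\xi$, then the sweep at level $\xi$ returns a regular potential with $\int(F-\rho_J)_+\le\frac34\xi$. Consequently
\begin{equation}\label{inner}
\int\big(F-\rho_{\mathcal S(F,\delta)}\big)_+\le\delta .
\end{equation}
\end{lem}

\begin{proof}
Since $m_0\le1\le\|F\|_\infty$ and $\log(1+\eta)\ge\eta/2$, we have $a_0\le e^{-L}/2\le1/32$. The determinant is monotone on nonnegative matrices, so $\rho_0\ge(1-t)^d\rho_\Phi$ and $\rho_0\ge t^d\rho_{\Psi_0}$. Therefore
\[
\int(F-\rho_0)_+\le\xi+dt=\tfrac{17}{16}\xi=:\xi',\qquad \rho_0\ge e^{-L}F\ge a_0F .
\]
For $j<J$ the definition of $\tau_j$ gives
\[
\frac1{\tau_j}\le2\eta a_j\le\eta,\qquad 1-\frac1{\tau_j}=\frac{1-a_{j+1}}{1-a_j}.
\]
We compare $\rho_j$ with the densities that an exact linearization would produce, namely $\hat\rho_0=\rho_0$ and $\hat\rho_{j+1}=\hat\rho_j+(F-\hat\rho_j)/\tau_j$. They satisfy
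\begin{equation}\label{ideal}
F-\hat\rho_j=\frac{1-a_j}{1-a_0}(F-\rho_0)\le(1-a_j)F .
\end{equation}
Hence $\hat\rho_j\ge a_jF$ and $(F-\hat\rho_j)/\tau_j\le\eta a_jF\le\eta\hat\rho_j$.

At each point of $Z$ consider the function
\[
N_j(z)=\min\{z+(F-z)/\tau_j,\ (1+\eta)z\}.
\]
It is nondecreasing and $(1+\eta)$-Lipschitz, and we have just seen that $N_j(\hat\rho_j)=\hat\rho_{j+1}$. By \eqref{rj}, $(1+r_j)\rho_j=N_j(\rho_j)+c_j\rho_j$. Since $\int N_j(\rho_j)\le1$, we have $c_j\ge0$, and so
\begin{equation}\label{above}
(1+r_j)\rho_j\ge N_j(\rho_j).
\end{equation}
The function $r_j-c_j$ takes values in $[-1/\tau_j,\eta]\subset[-\eta,\eta]$. Thus $|r_j|\le2\eta\le1/2$, as the Newton step requires. Moreover $r_j$ has mean zero for the density $\rho_j$, so
\[
\int r_j^2\rho_j\le\int(r_j-c_j)^2\rho_j\le\frac{\eta}{\tau_j}\int|F-\rho_j|
\le4\eta^2a_j\int(F-\rho_j)_+ .
\]

Let $E_j=\int(\hat\rho_j-\rho_j)_+$. By \eqref{ideal}, $\int(F-\rho_j)_+\le\xi'+E_j$. Using \eqref{above} and \eqref{test}, we obtain
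\begin{align*}
E_{j+1}&\le\int\big(N_j(\hat\rho_j)-N_j(\rho_j)\big)_++\int\big((1+r_j)\rho_j-\rho_{j+1}\big)_+\\
&\le(1+\eta)E_j+4\eta^2a_j(\xi'+E_j).
\end{align*}
Now $E_0=0$, $a_{j+1}=(1+\eta)a_j$ and $\eta^2J=1/32$. By induction,
\[
E_j\le8\eta^2ja_j\xi'\le\xi'/8\qquad(0\le j\le J).
\]
Applying \eqref{ideal} with $a_J=1/2$ gives
\[
\int(F-\rho_J)_+\le\Big(\frac{16}{31}+\frac18\Big)\frac{17}{16}\,\xi<\frac34\,\xi .
\]
The hypothesis holds trivially at the level $\xi=1$, so \eqref{inner} follows.
\end{proof}

The third estimate concerns the duality gap. For a potential $\Phi$, put $u_\Phi=\Phi-|x|^2/2$, and define for $x,y\in\overline\Omega$
\[
D_\Phi(x,y)=u_\Phi(x)+\tfrac12\dist(x,y)^2-\min_{x'\in\overline\Omega}\Big(u_\Phi(x')+\tfrac12\dist(x',y)^2\Big).
\]
The difference of two such functions is a continuous function of $x$ plus a continuous function of $y$. If $\Phi$ is differentiable at $x\in\overline\Omega$ and $y=\nabla\Phi(x)$, then $x$ minimizes $u_\Phi(x')+\frac12|x'-y|^2$ over $\R^d$. Hence
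\begin{equation}\label{zero}
D_\Phi(x,\nabla\Phi(x))=0,\qquad \dist(x,\nabla\Phi(x))=|x-\nabla\Phi(x)| .
\end{equation}
We also have
\begin{equation}\label{bounded}
0\le D_\Phi\le\ell^2 .
\end{equation}
In case (C) this holds because $\Phi(x)-x\cdot y$ is $\ell$-Lipschitz. In case (P), convexity gives $u_\Phi(x)\ge u_\Phi(x_0)-\frac12|x-x_0|^2$ at a maximum point $x_0$ of $u_\Phi$. So $\osc u_\Phi\le\ell^2/2$, and \eqref{bounded} follows.

Bounds of the next type are familiar from the stability theory of transport maps, see for instance \cite{Be}. We include a short proof.

\begin{lem}\label{gap}
Let $\Phi$ be a regular potential and $G=\int D_\Phi(x,T(x))f(x)\,dx$. Then
\[
\|\nabla\Phi-T\|_{L^1(f)}:=\int|\nabla\Phi-T|f\le2d\sqrt{A_\Omega M_fG},
\]
where $A_\Omega=2$ in case (P) and $A_\Omega=4\ell^d$ in case (C).
\end{lem}

\begin{proof}
Fix a coordinate $i$ and $h>0$. Write $y=T(x)$ and $D=D_\Phi(x,y)$. By the definition of $D_\Phi$ and the second identity in \eqref{zero},
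\[
D\ge\Phi(x)-\Phi(x')+(x'-x)\cdot y .
\]
This holds for all $x'\in\R^d$ in case (P), and all $x'\in\overline\Omega$ in case (C). If both points $x'=x\pm he_i$ are allowed, convexity gives
\[
\partial_i\Phi(x-he_i)-D/h\le y_i\le\partial_i\Phi(x+he_i)+D/h ,
\]
and therefore
\[
|y_i-\partial_i\Phi(x)|\le D/h+\partial_i\Phi(x+he_i)-\partial_i\Phi(x-he_i).
\]
In case (P), the last difference has integral $2h$ over the unit cube. In case (C), its integral over a line parallel to $e_i$ is at most $2h\ell$, so its integral over $\Omega$ is at most $2h\ell^d$. The points of $\Omega$ at which one of $x\pm he_i$ is not allowed have measure at most $2h\ell^{d-1}$, and $|y_i-\partial_i\Phi(x)|\le\ell$ there. In both cases
\[
\int|y_i-\partial_i\Phi|f\le G/h+A_\Omega M_fh .
\]
It remains to optimize in $h$ and sum over $i$.
\end{proof}

We come to the main theorem.

\begin{thm}\label{main}
Let $f$ and $g$ be bounded measurable probability densities, in case {\rm(P)} or {\rm(C)}.
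\begin{itemize}
\item[(i)] For every $\omega\in[\frac12,1)$, algorithm \eqref{alg} is well defined and
\[
\sum_k\|T_k-T\|_{L^1(f)}^2<\infty .
\]
In particular $T_k\to T$ in $L^1(f)$.
\item[(ii)] If $m_g>0$ and $\omega=1-1/(2\kappa)$, then for $k\ge1$
\begin{equation}\label{rate}
\|T_k-T\|_{L^1(f)}\le C_\Omega\,\kappa\sqrt{M_f}\;\omega^{k/2}.
\end{equation}
For $0<\eps<1$, the right-hand side is at most $\eps$ after no more than
\[
C\kappa d^2\log^4(C_\Omega\,\kappa M_f/\eps)
\]
Newton steps in all. Here $C$ is an absolute constant and $C_\Omega$ depends only on $\Omega$. In case {\rm(P)} one may take $C_\Omega=3d^{3/2}$.
\end{itemize}
\end{thm}

\begin{proof}
Put $w=1-g/M_g$, so that $0\le w\le1-1/\kappa$ on $\Omega$. We first show by induction that $F_k$ is a probability density vanishing outside $\Omega$, and that
\begin{equation}\label{ind}
\|F_k\|_\infty\le1+k(M_f+1),\qquad \int\mu_k\ge1-\omega^k .
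\end{equation}
This is clear for $k=0$. By \eqref{alg},
\[
F_{k+1}=w(T_k)\mu_k+f/M_g+c_k'1_\Omega .
\]
A change of variables gives $\int w(T_k)\rho_{\Psi_k}=\int_\Omega w=1-1/M_g$. Hence
\[
c_k'=\int w(T_k)(\rho_{\Psi_k}-\mu_k)\in[0,\omega^k].
\]
This proves the assertions about $F_{k+1}$, and the bound on $\int\mu_{k+1}$ is \eqref{inner}.

Let $\pi_k$ be the image of $\mu_k\,dx$ under $x\mapsto(x,T_k(x))$, and let $\pi$ be the image of $f\,dx$ under $x\mapsto(x,T(x))$. Define
\[
b_k=\int D_\Psi\,d\pi_k,\qquad G_k=\int D_{\Psi_k}\,d\pi,\qquad
\pi'=w(y)\,\pi_k+\frac{\pi}{M_g}.
\]
The first marginal of $\pi'$ is $F_{k+1}-c_k'1_\Omega$, and its second marginal is at most $w+g/M_g=1$ on $\Omega$. The marginals of $\pi_{k+1}$ are likewise bounded by $F_{k+1}$ and $1_\Omega$. Each of these two measures has mass at least $1-\omega^k$. By adding the normalized product of the missing marginals, we complete each of them to a coupling of $F_{k+1}$ and $1_\Omega$. The added mass is at most $\omega^k$.

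The function $\Delta=D_\Psi-D_{\Psi_{k+1}}$ is a function of $x$ plus a function of $y$, so it has the same integral for both couplings. Since $|\Delta|\le\ell^2$ by \eqref{bounded},
\[
\int\Delta\,d\pi_{k+1}\le\int\Delta\,d\pi'+2\ell^2\omega^k .
\]
By \eqref{zero}, the left-hand side equals $b_{k+1}$, and $\int\Delta\,d\pi=-G_{k+1}$. Also $w\Delta\le(1-1/\kappa)D_\Psi$. We conclude that
\begin{equation}\label{rec}
b_{k+1}+\frac{G_{k+1}}{M_g}\le\Big(1-\frac1\kappa\Big)b_k+2\ell^2\omega^k .
\end{equation}
Summing over $k$ shows that $\sum G_k<\infty$, and Lemma \ref{gap} gives (i).

Now let $\omega=1-1/(2\kappa)$. We have $b_0\le\ell^2$ and $4\kappa(1-1/\kappa)+2=4\kappa\omega$. By induction, the right-hand side of \eqref{rec} is at most $4\kappa\ell^2\omega^{k+1}$. Since $M_g\le\kappa$, we get $G_k\le4\kappa^2\ell^2\omega^k$ for $k\ge1$. Lemma \ref{gap} then gives \eqref{rate} with
\[
C_\Omega=\max\big\{4d\ell\sqrt{A_\Omega},\ 3d^{3/2},\ 1/m_0\big\}.
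\]
In case (P) we have $\ell=\sqrt d/2$, so $C_\Omega=3d^{3/2}$.

To count the steps, put $\Lambda=\log(C_\Omega\kappa M_f/\eps)\ge1$. It suffices to take $k=\lceil4\kappa\Lambda\rceil\le5\kappa\Lambda$. For $i\le k$ we have $\log(1/\omega^i)\le i/\kappa\le5\Lambda$, so computing $\Psi_i$ takes at most $C\Lambda$ sweeps. In each of them, by \eqref{ind},
\[
L\le1+\log\frac{3kM_f}{m_0}+d\log(16d)+5d\Lambda\le Cd\Lambda .
\]
A sweep consists of $128L^2$ Newton steps. The total is at most $C\kappa d^2\Lambda^4$.
\end{proof}

\subsection{Remarks on the Proof}

The lower bound of $f$ plays no role, whereas the damping in \cite{SAK} deteriorates as $m_f\to0$. Part (i) allows both densities to vanish, so it covers discontinuous optimal maps. For $g=1$ the outer loop is unnecessary: by Lemma \ref{sweep}, the potential $\mathcal S(f,\delta)$ solves \eqref{MA} with an $L^1$ residual at most $2\delta$, after $O(\log^3(1/\delta))$ steps.

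In case (P), if $m_f$ and $m_g$ are both positive, the convergence is uniform. Indeed $T$ is then H\"older continuous with some exponent $\alpha_0>0$ \cite{Ca}. The functions $\Psi_k-\Psi$ are periodic and uniformly Lipschitz, so
\[
\osc(\Psi_k-\Psi)\le C\|T_k-T\|_{L^1}^{1/(d+1)} .
\]
Comparing difference quotients and using the convexity of $\Psi_k$ gives
\[
\|T_k-T\|_\infty\le C\big(h^{-1}\osc(\Psi_k-\Psi)+h^{\alpha_0}\big),\qquad0<h\le1 .
\]
Thus $O(\log^4(1/\eps))$ steps give accuracy $\eps$ in the maximum norm, with a constant that depends only on $d$ and the bounds of $f$ and $g$.

\section{H\"older continuous densities}\label{sec_holder}

\subsection{Derivation of the algorithm}

Let $s>0$ be a non-integer. Throughout this section we assume one of the following.
\begin{itemize}
\item In case (P), $f$ and $g$ are positive and of class $C^s$. We put $X=\T^d$.
\item In case (C), $s<1$ and $f$ vanishes outside an open convex set $X\subset\Omega$. Both $\partial X$ and $\partial\Omega$ are of class $C^{1,s}$, and $f$ and $g$ are positive and of class $C^s$ on $\overline X$ and $\overline\Omega$ respectively.
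\end{itemize}
In case (C) we now replace $g$ by a positive $C^s$ extension of $g|_\Omega$ to $\R^d$. We take $0\in\Omega$ and let $H+1$ be the gauge function of $\Omega$. Then $\Omega=\{H<0\}$, and near $\partial\Omega$ the function $H$ is of class $C^{1,s}$ with nonzero gradient. The outer normal to $\partial X$ is denoted by $\nu$. All boundary terms below are absent in case (P).

We write $\|\cdot\|_\gamma$ for the H\"older norm of order $\gamma\ge0$, taken on $\overline X$ unless stated otherwise. The function $u=\Psi-|x|^2/2$ and its approximations are normalized to have mean zero on $X$. For $v\in C^2(\overline X)$ put
\[
T_v=x+\nabla v,\qquad M(v)=g(T_v)\det DT_v,\qquad A(v)=g(T_v)\Adj DT_v .
\]
When $g$ is smooth, the derivative of $M$ at $v$ is $\theta\mapsto\dv(A(v)\nabla\theta)$. This is the operator of \cite{SAK}, and in this form it contains no derivative of $g$. We define the correction $\theta(v)$ as the weak solution with mean zero of
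\begin{equation}\label{lin2}
\left\{\begin{aligned}
\dv(A(v)\nabla\theta)&=f-M(v)+c&&\text{in }X,\\
A(v)\nabla\theta\cdot\nu&=-b(v)H(T_v)&&\text{on }\partial X,
\end{aligned}\right.
\qquad b(v)=\frac{|A(v)\nu|}{|\nabla H(T_v)|},
\end{equation}
where $c$ is the constant that makes the problem solvable.

The correction is in general only of class $C^{1+s}$, so it must be smoothed. Let $\varphi$ be a real Schwartz function whose Fourier transform equals one near the origin, and let $\varphi_h=h^{-d}\varphi(\cdot/h)$. To define $S_hv$, extend $v$ to $\R^d$, convolve with $\varphi_h$, restrict to $X$ and subtract the mean. The extension is the periodic one in case (P) and Stein's \cite[Chapter VI]{St} in case (C).

\medskip\noindent\textbf{Smoothed Newton algorithm.} Given $q>1$, $h_0\in(0,1)$ and an iterate $\Psi_k$ of \eqref{alg}, put $h_n=h_0^{q^n}$ and
\begin{equation}\label{alg2}
v_0=S_{h_0}\big(\Psi_k-|x|^2/2\big),\qquad v_{n+1}=S_{h_{n+1}}\big(v_n+\theta(v_n)\big).
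\end{equation}

\subsection{Proof of Convergence}

In case (P), let $K=2+\|f\|_s+\|g\|_s$. We call a constant \emph{controlled} if it is at most $K^p$, where $p$ depends only on $d$, $s$, $q$ and positive lower and upper bounds for $f$ and $g$. In case (C) the word means only that the constant depends on nothing but the data and $q$. We need three known estimates.

The first is the Schauder estimate for the conormal problem; see \cite[Chapter 8]{GT} and \cite[Chapter 5]{Li}. Let $0<\beta<\min\{1,s\}$, and let $A$ be a symmetric matrix field with $\|A\|_\beta\le R_1$ and $A\ge I/R_1$. If $z\in H^1(X)$ has mean zero and weakly satisfies $\dv(A\nabla z-V)=c$ in $X$, with $c$ constant, and $(A\nabla z-V)\cdot\nu=\psi$ on $\partial X$, then
\begin{equation}\label{E1}
\|z\|_{1+\beta}\le C\big(\|V\|_\beta+\|\psi\|_{C^\beta(\partial X)}\big).
\end{equation}
The constant $c$ does not appear because $c|X|=\int_{\partial X}\psi$. On the torus $C$ grows at most polynomially in $R_1$. Indeed, the constant coefficient estimate has this property by a linear change of variables, the coefficients can be frozen on balls whose radius is a negative power of $R_1$, and the remaining term $\|z\|_{L^2}$ is bounded by the energy estimate. The same argument gives polynomial constants in the interior Schauder estimates in nondivergence form.

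The second is that, with a controlled constant,
\begin{equation}\label{E2}
\|u\|_{2+s}\le C,\qquad DT\ge I/C .
\end{equation}
In case (C), the regularity $u\in C^{2,s}(\overline X)$ under our hypotheses is \cite[Theorem 1.2]{CT}; for boundaries of class $C^{1,1}$ it is due to Chen, Liu and Wang \cite{CLW}. The map $T$ is then a diffeomorphism of $\overline X$ onto $\overline\Omega$.

In case (P), $\Psi$ is an Alexandrov solution of $\det D^2\Psi=f/g(T)$ on $\R^d$, and $\osc u\le d/8$. By Caffarelli's theorem \cite{Ca}, its modulus of strict convexity and a norm $\|u\|_{1+\alpha_0}$ are bounded in terms of $d$ and the bounds of $f$ and $g$. For such solutions, Figalli, Jhaveri and Mooney \cite[Theorem 1.1]{FJM} bound the $C^\alpha$ norm of the Hessian by a constant times a power of the $C^\alpha$ norm of the right-hand side. The constant and the power depend only on $d$, $\alpha$, these bounds and that modulus. Let $\alpha=s-\lfloor s\rfloor$. Applying their result with the exponent $\alpha\alpha_0$ controls the Lipschitz constant of $T$. Applying it again with the exponent $\alpha$ controls $\|u\|_{2+\alpha}$. If $s>1$, we differentiate the equation $\lfloor s\rfloor$ times and use the Schauder estimates. In both cases, the lower bound on $DT$ follows from the upper bound and \eqref{MA}.

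The third consists of the usual properties of $S_h$ \cite[Appendix A]{Ho}. For $0<h\le1$, non-integers $1<\gamma\le\gamma'$ and $v$ of mean zero,
\begin{equation}\label{E3}
\begin{gathered}
\|S_hv\|_{\gamma'}\le C_Sh^{\gamma-\gamma'}\|v\|_\gamma,\qquad
\|v-S_hv\|_\gamma\le C_Sh^{\gamma'-\gamma}\|v\|_{\gamma'},\\
\|S_hv\|_\gamma\le C_Sh^{1-d-\gamma}\|\nabla v\|_{L^1(X)} .
\end{gathered}
\end{equation}
The last bound follows from Young's and Poincar\'e's inequalities, since the extension is bounded on $W^{1,1}$.

\begin{thm}\label{holder}
Under the assumptions of this section, let $1<q<2-1/(1+s)$. There is a controlled constant $C_*$ with the following property. If
\[
h_0\le1/C_*\qquad\text{and}\qquad\|T_k-T\|_{L^1(X)}\le h_0^{d+1+s},
\]
then \eqref{alg2} is well defined, each function $|x|^2/2+v_n$ is uniformly convex, and
\begin{equation}\label{super}
\|v_n-u\|_\gamma\le C_*\,h_0^{(2+s-\gamma)q^n}\qquad(2\le\gamma\le2+s).
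\end{equation}
In case {\rm(P)}, with $h_0$ a suitable negative power of $K$, the two algorithms together give $\|v_n-u\|_2\le\eps<1/3$ after at most
\[
C\big(\log^4K+\log\log(1/\eps)\big)
\]
linear equations, where $C$ depends only on $d$, $s$, $q$ and the bounds of $f$ and $g$. In case {\rm(C)} the number is at most $C(1+\log\log(1/\eps))$, with $C$ depending on the data and $q$.
\end{thm}

\begin{proof}
Choose $\beta\in(0,\min\{1,s\})$ so small that $q<1+a$, where
\[
\sigma=1+s-\beta,\qquad a=1-\frac1\sigma=\frac{s-\beta}{\sigma}.
\]
Let $C_S$ be valid in \eqref{E3} for the orders $1+\beta$ and $2+s$, and put $R=C_S(\|u\|_{2+s}+1)$. All constants $C$ below are controlled.

We first analyze one correction. Suppose that $\|v\|_{2+s}\le R$ and that $\zeta:=\|v-u\|_{1+\beta}\le1/C$. We claim that $\theta(v)$ is well defined and that
\begin{equation}\label{claim}
\|v+\theta(v)-u\|_{1+\beta}\le C\zeta^{1+a}.
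\end{equation}
Put $w=u-v$ and $v^t=v+tw$ for $0\le t\le1$. Interpolation gives $\|w\|_{2+\beta}\le C\zeta^a$. By \eqref{E2}, the matrices $DT_{v^t}$ and $A(v^t)$ are therefore bounded below by $I/C$. The difference $g(T_{v^t})-g(T)$ is at most $C\zeta^{\min\{1,s\}}$ in the maximum norm and at most $C$ in $C^s$. Since $\sigma>\max\{1,s\}$, interpolation gives
\[
\|g(T_{v^t})-g(T)\|_\beta\le C\zeta^{(s-\beta)/\max\{1,s\}}\le C\zeta^a .
\]
In case (C) the points $T_{v^t}(x)$, $x\in\partial X$, are close to $\partial\Omega$, and the same argument applies to $\nabla H$. Thus
\begin{equation}\label{coef}
\begin{gathered}
\|A(v^t)-A(u)\|_\beta\le C\zeta^a,\\
\|\nabla H(T_{v^t})-\nabla H(T)\|_{C^\beta(\partial X)}+\|b(v)-b(u)\|_{C^\beta(\partial X)}\le C\zeta^a .
\end{gathered}
\end{equation}
In particular \eqref{lin2} has a unique solution $\theta$.

Let $\bar A=\int_0^1A(v^t)\,dt$. For smooth $g$, $u$ and $v$ we have $M(u)-M(v)=\dv(\bar A\nabla w)$. Hence, for smooth test functions $\chi$,
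\[
\int_X\chi\,(M(u)-M(v))=-\int_X\bar A\nabla w\cdot\nabla\chi+\int_{\partial X}\chi\,\bar A\nabla w\cdot\nu .
\]
This identity persists under uniform limits of $g$ and $C^2$ limits of $u$ and $v$, so it holds here, with $M(u)=f$. On $\partial X$ we have $H(T)=0$, and therefore
\[
-H(T_v)=\bar n\cdot\nabla w,\qquad \bar n=\int_0^1\nabla H(T_{v^t})\,dt .
\]
Subtracting from \eqref{lin2}, we see that $z=\theta-w$ solves the problem of \eqref{E1} with
\[
A=A(v),\qquad V=(\bar A-A(v))\nabla w,\qquad\psi=\big(b(v)\bar n-\bar A\nu\big)\cdot\nabla w .
\]
The function $H(T)$ is negative in $X$ and vanishes on $\partial X$. Its gradient $DT\,\nabla H(T)$ is nonzero on $\partial X$, so it is a positive multiple of $\nu$. It follows that $\nabla H(T)$ is a positive multiple of $A(u)\nu$, that is,
\[
b(u)\nabla H(T)=A(u)\nu .
\]
With \eqref{coef}, this shows that $V$ and $\psi$ have $C^\beta$ norms at most $C\zeta^{1+a}$. Now \eqref{E1} gives \eqref{claim}.

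Next we prove by induction that
\begin{equation}\label{ind2}
\|v_n-u\|_{1+\beta}\le Rh_n^\sigma,\qquad\|v_n\|_{2+s}\le R .
\end{equation}
Write $v_n=S_{h_n}(u+z_n)$, where $z_0$ is the normalization of $\Psi_k-\Psi$ and $z_{n+1}=v_n+\theta(v_n)-u$. By \eqref{E3} applied to $u$, the bounds \eqref{ind2} follow from
\begin{equation}\label{ind3}
\|S_{h_n}z_n\|_{1+\beta}\le C_Sh_n^\sigma,\qquad\|S_{h_n}z_n\|_{2+s}\le C_S .
\end{equation}
For $n=0$, \eqref{ind3} follows from the last inequality of \eqref{E3} and the hypothesis on $T_k$. Suppose that \eqref{ind2} holds for some $n$. Since $q<1+a$, \eqref{claim} gives
\[
\|z_{n+1}\|_{1+\beta}\le C(Rh_n^\sigma)^{1+a}\le h_n^{q\sigma}=h_{n+1}^\sigma ,
\]
provided that $1/h_0$ exceeds a controlled constant. The first inequality of \eqref{E3} then yields \eqref{ind3} for $n+1$.

Interpolating in \eqref{ind2} gives \eqref{super}, and uniform convexity was shown along with \eqref{claim}. In case (P), take $h_0=K^{-p}$ with $p$ so large that $h_0\le1/C_*$ and $C_*h_0^{s/2}\le1$. Theorem \ref{main}(ii), applied with accuracy $m_fh_0^{d+1+s}$, provides $\Psi_k$ in at most $C\log^4K$ steps. After that, $\|v_n-u\|_2\le h_0^{sq^n/2}$, which gives the stated count. Case (C) is the same, with $h_0$ depending on the data.
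\end{proof}

With $s=2+\alpha$, estimate \eqref{super} gives convergence in $C^{4,\beta}$ for every $\beta<\alpha$. This is the conclusion of \cite[Theorem 3.1]{SAK}, obtained here at a superlinear rate and with one derivative fewer on $g$.

\section{A theoretical example}\label{example}

The original algorithm on the torus reads, in our notation,
\begin{equation}\label{old}
u_0=0,\qquad \dv\big(A(u_n)\nabla\theta_n\big)=\frac{f-M(u_n)}{\tau},\qquad u_{n+1}=u_n+\theta_n .
\end{equation}
The theorem of \cite{SAK} is proved by keeping $|x|^2/2+u_n$ uniformly convex. For $d\ge2$ this is also what keeps the linear equations elliptic. For an integer $N\ge4$, consider
\[
f=1+\tfrac12\cos2\pi x_1,\qquad g=1+\tfrac12\cos2\pi Nx_1 .
\]

\begin{lem}
If the iterates of \eqref{old} remain uniformly convex for these densities, then
\[
\tau\ge\frac{N-8}{16}\qquad\text{and}\qquad\|T_{u_n}-T\|_{L^1(f)}\ge\frac1{8\pi}-\frac{4n}{\tau}.
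\]
\end{lem}

\begin{proof}
The iterates depend only on $x_1$, and \eqref{old} becomes $(g(T_{u_n})\theta_n')'=(f-M(u_n))/\tau$. For $n=0$ this gives
\[
\tau g\theta_0'=W:=\frac{\sin2\pi x_1}{4\pi}-\frac{\sin2\pi Nx_1}{4\pi N}+c .
\]
If $c\ge0$, then $W\ge1/(16\pi)$ on $[\frac1{12},\frac5{12}]$. If $c<0$, then $W\le-1/(16\pi)$ on $[\frac7{12},\frac{11}{12}]$. Each interval is longer than $1/N$. The relevant one thus contains a point at which $g=1$, $|g'|=\pi N$ and $g'W>0$. At that point
\[
\tau\theta_0''=f-1-g'W\le\frac12-\frac N{16}.
\]
Convexity requires $\theta_0''\ge-1$, which proves the first bound.

Each $M(u_n)$ is a probability density, $\theta_n'$ vanishes somewhere, and $g\ge1/2$. Hence $|\theta_n'|\le4/\tau$. On the other hand, the integrals of $\cos2\pi x_1$ against $f$ and $g$ differ by $1/4$, so $\int|T-x|f\ge1/(8\pi)$. The second bound follows.
\end{proof}

Reaching the fixed accuracy $1/(16\pi)$ in this way therefore takes at least a constant times $N$ steps when $N$ is large. Here $K\le CN^s$, so this number is at least a constant times $K^{1/s}$. Algorithm \eqref{alg} reaches the same accuracy in a number of steps independent of $N$. Together with \eqref{alg2}, it reaches any fixed accuracy in $C^2$ in $O(\log^4N)$ steps.

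\section{Concluding remarks}\label{conc}

Smoothness, periodicity and positivity of the densities are not needed for the global convergence of a Newton algorithm for \eqref{MA}. The a priori estimates of \cite{LR,SAK} are replaced by one pointwise inequality for the convex envelope and by conservation of mass. Regularity theory enters only to improve the norm and the speed of convergence, and only for the exact solution.

Our bounds count linear elliptic problems. They do not control the condition numbers of those problems or the cost of discretizing them, and we make no claim about running times. The constants in the sweep were chosen for ease of proof, and the threshold $1/C_*$ for starting the superlinear iteration is not explicit. For measurable densities, Theorem \ref{main}(ii) gives an error of order $\exp(-cn^{1/4})$ after $n$ Newton steps. We do not know whether a geometric rate in $n$ is possible, or whether the factor $\kappa$ can be replaced by a power of $\log\kappa$.

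\end{document}
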